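\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SG}{\texttt{SG-Pursuit}}

\title{A Short Convergence Proof for Subspace Cluster Detection\\ in Multi-attributed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subspace cluster in a multi-attributed network is a set of nodes together with the few attributes on which those nodes stand out. Chen, Zhou, Alim and Zhao introduced the algorithm \SG{} for finding such clusters. Their main theorem says that, for a score function that is strongly concave and smooth on structured vectors, the error decreases geometrically down to a level set by the gradient at the target. Their proof, like those of its closest relatives, rests on a long chain of estimates for differences of gradients.

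We give a one-page proof that compares values of the score function instead. It applies one elementary inequality twice and uses no outside result. It yields the stated constants, and in fact better ones: the iteration contracts for head and tail projections of any fixed quality, provided the restricted condition number is close enough to one. The printed statement needs a few corrections. We make them explicit and give counterexamples to the uncorrected forms.
\end{abstract}

\section{Introduction}

In social, biological and health surveillance networks, each node carries many attributes, and a group of nodes is often remarkable in only a few of them. Detecting such a \textbf{subspace cluster} means choosing the nodes and the attributes together. The algorithm \SG{} of Chen, Zhou, Alim and Zhao~\cite{sg} does this for a general score function and general topological constraints. Its central guarantee is an error recursion~\cite[Theorem~2.2]{sg}, from which its accuracy and running time follow~\cite[Theorem~2.3]{sg}.

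Earlier analyses of such algorithms are of two kinds. Analyses based on \textbf{gradient differences} go back to \texttt{CoSaMP}~\cite{cosamp} and, for general objectives, to \texttt{GraSP}~\cite{grasp}. They show that a rescaled gradient is close to the current error vector. Hegde, Indyk and Schmidt~\cite{his} adapted this method to approximate head and tail projections. Versions of their Lemma~10 underlie the proofs for \texttt{Graph-MP}~\cite{gmp}, for \SG{}~\cite{sg} and for \texttt{GraphStoIHT}~\cite{sto}. These are the closest proofs that we know. Analyses based on \textbf{function values} adapt Polyak's argument for gradient descent~\cite{polyak}. Shalev-Shwartz, Srebro and Zhang~\cite{ssz} take this route for greedy selection. Jain, Tewari and Kar~\cite{jtk} take it for hard thresholding, including two-stage methods of \texttt{CoSaMP} type. Table~\ref{tab} summarizes the situation.

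\begin{table}[ht]
\centering\small
\caption{Related analyses. The last column asks whether contraction is proved, for well-conditioned scores, whatever the approximation factors of the two projections.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
 & General & Head and tail & Function & Any\\
 & score & projections & values & $c_H,c_T$\\
\midrule
\texttt{AM-CoSaMP}~\cite{his} & & \checkmark & & \\
\texttt{Graph-MP}~\cite{gmp}, \SG{}~\cite{sg}, \texttt{GraphStoIHT}~\cite{sto} & \checkmark & \checkmark & & \\
Two-stage hard thresholding~\cite{jtk} & \checkmark & & \checkmark & \\
\midrule
\SG{} [this paper] & \checkmark & \checkmark & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

Each kind has a drawback here. 1) \textbf{Length.} The proof in~\cite{sg} first derives four families of gradient inequalities, with the help of co-coercivity. It then bounds the selected part of the gradient from both sides, splits into cases according to the size of the error, and linearizes a square root with a free parameter. The inner maximization needs a separate argument. 2) \textbf{Scope.} The analysis in~\cite{jtk} uses exact thresholding at an enlarged sparsity level, so it does not give the recursion for \SG{}.

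We show that function values do give this recursion, once the right points are compared. Our contributions are as follows.
\begin{itemize}
\item \textbf{A short proof.} A point whose score is at least a weighted average of two other scores cannot be much farther from the target than those two points are on average. One use of this fact handles the inner maximization, and a second handles the head projection. We need no gradient differences, no optimality conditions and no cases on the size of the error.
\item \textbf{The stated constants, for the unchanged algorithm.} The statement in~\cite{sg} has $\rho=\sqrt{1-\gamma^-/\gamma^+}$, while its proof works with the larger value $\sqrt{1-(\gamma^-/\gamma^+)^2}$. We obtain both. The corrections that the statement needs are listed in Remark~\ref{rem:fix}.
\item \textbf{A wider range of validity.} The same lines cover box and nonnegativity constraints, and they require no relation between the two approximation factors.
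\end{itemize}

Section~\ref{sec:method} recalls the algorithm and states the theorems. Section~\ref{sec:app} evaluates the rate for two standard pairs of projections, and Section~\ref{sec:concl} concludes. The main proof is in Appendix~\ref{app:proof} and the counterexamples are in Appendix~\ref{app:ex}.

\section{Method \SG}\label{sec:method}

We recall the problem and the algorithm from~\cite{sg}, and then state the guarantees. All norms are Euclidean. For a set $A$ of coordinates, $z_A$ agrees with $z$ on $A$ and vanishes elsewhere.

\subsection{Problem Formulation}

The network has $n$ nodes, edge set $\mathbb{E}$ and $p$ attributes. Let $\M(k)$ be the family of node sets of size at most $k$ that meet a given topological constraint. Write $z=(x,y)\in\R^n\times\R^p$. A set $A$ of coordinates of $z$ has a node part $A_x$ and an attribute part $A_y$. Given a differentiable score $f$ and a domain $\mathcal C=\mathcal C_x\times\mathcal C_y$, the problem is
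\begin{equation}\label{prob}
\max_{(x,y)\in\mathcal C} f(x,y)\quad\text{s.t.}\quad \supp(x)\in\M(k),\quad \|y\|_0\le s .
\end{equation}
We call $z$ \emph{structured} if $\supp(x)$ lies in a member of $\M(k)$ and $\|y\|_0\le s$.

\subsection{Head and Tail Projections on $\M(k)$}\label{sec:proj}

Fix $0<c_H\le1\le c_T$. A head projection $\mathrm H$ and a tail projection $\mathrm T$ return node sets such that, for all $x\in\R^n$ and $S\in\M(k)$,
\[
\|x_{\mathrm H(x)}\|\ge c_H\|x_S\|,\qquad \|x-x_{\mathrm T(x)}\|\le c_T\|x-x_S\| .
\]
We keep two conventions from the proof in~\cite{sg}: both projections return members of $\M(k)$, and the union of two members of $\M(k)$ lies in a member of $\M(2k)$. Projections that return larger sets are also covered. One only has to enlarge $\M(2k)$ so that it covers the union of any two sets that are outputs or members of $\M(k)$.

\subsection{Algorithm Details}

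\SG{} starts from a structured point $z^0$. Iteration $i$ computes $z^{i+1}$ from $z^i=(x^i,y^i)$ as follows.
\begin{enumerate}
\item \textbf{Selection.} Let $g=(g_x,g_y)=\nabla f(z^i)$. Let $\Gamma_x=\mathrm H(g_x)$, and let $\Gamma_y$ index the $2s$ entries of $g_y$ of largest magnitude. Put $\Omega=\Gamma\cup\supp(z^i)$.
\item \textbf{Maximization.} Let $b=(b_x,b_y)$ maximize $f$ over the points of $\mathcal C$ supported in $\Omega$.
\item \textbf{Pruning.} Let $\Psi_x=\mathrm T(b_x)$, and let $\Psi_y$ index the $s$ entries of $b_y$ of largest magnitude. Put $z^{i+1}=b_\Psi$.
\end{enumerate}

\subsection{Theoretical Analysis}

Call a set $A$ \emph{admissible} if $A_x$ lies in a member of $\M(2k)$ and $|A_y|\le3s$. Call a vector admissible if its support is.

\begin{definition}[Restricted strong concavity and smoothness, RSC/RSS]\label{def}
Let $0<\gamma^-\le\gamma^+$. The score $f$ is $(\M(k),s,\gamma^-,\gamma^+)$-RSC/RSS if, for all admissible $z$ and $z'$,
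\begin{equation}\label{rsc}
\frac{\gamma^-}{2}\|z'-z\|^2\le f(z)+\langle\nabla f(z),z'-z\rangle-f(z')\le\frac{\gamma^+}{2}\|z'-z\|^2 .
\end{equation}
\end{definition}

Fix a structured target $z^*=(x^*,y^*)$, which need not be optimal. Put $r^i=(r_x^i,r_y^i)=z^i-z^*$ and
\[
\varepsilon_x=\max_{S\in\M(2k)}\|[\nabla_xf(z^*)]_S\|,\qquad
\varepsilon_y=\max_{|J|\le3s}\|[\nabla_yf(z^*)]_J\| .
\]
Apart from $\supp(b)\subseteq\Omega$, all we use about the maximization step is that, in each iteration,
\begin{equation}\label{dom}
f(b)\ge f(z^*_\Omega).
\end{equation}
This is automatic if $z^*\in\mathcal C$ and $\mathcal C$ is closed under setting coordinates to zero. Every domain used in~\cite{sg} is of this kind: the whole space, the nonnegative orthant and the unit cube. For any other domain, \eqref{dom} follows from~\eqref{rsc} whenever $[\nabla f(b)]_\Omega=0$, which the proof in~\cite{sg} assumes throughout.

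\begin{theorem}\label{main}
Let $f$ be $(\M(k),s,\gamma^-,\gamma^+)$-RSC/RSS, let $z^*$ be structured, and assume~\eqref{dom}. The following hold for every $i\ge1$, and also for $i=0$ if $z^0=0$.

\smallskip\noindent
\textup{(a)} Put $\kappa=\gamma^+/\gamma^-$ and $\eta=(\varepsilon_x^2+\varepsilon_y^2)^{1/2}/\gamma^-$. Then
\[
\|r^{i+1}\|\le K\lambda\,\|r^i\|+(4K+2+2c_T)\,\eta ,
\]
where $K=\sqrt{1+(1+c_T)^2(\kappa-1)}$ and $\lambda=\sqrt{1-c_H^2+(1+c_H^2)(\kappa-1)}$.

\smallskip\noindent
\textup{(b)} Let $\rho$ be $\sqrt{1-\gamma^-/\gamma^+}$ or any larger number. Put $\alpha_0=c_H(1-\rho)-\rho$ and $\beta_0=(1+c_H)\gamma^-/(\gamma^+)^2$, and suppose that $0<\alpha_0<1$. Then
\begin{equation}\label{rec}
\|r_x^{i+1}\|+\|r_y^{i+1}\|\le\alpha\big(\|r_x^i\|+\|r_y^i\|\big)+\beta(\varepsilon_x+\varepsilon_y),
\end{equation}
where
\[
\alpha=\frac{(1+c_T)\sqrt{2-2\alpha_0^2}}{1-\sqrt2\rho},\qquad
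\beta=\frac{1+c_T}{1-\sqrt2\rho}\left(\frac{\gamma^-}{(\gamma^+)^2}+\frac{\sqrt2\alpha_0\beta_0}{1-\alpha_0^2}+\frac{\sqrt2\beta_0}{\alpha_0}\right).
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}[Relation to the printed statement]\label{rem:fix}
Part (b) is Theorem~2.2 of~\cite{sg}. The condition $\alpha_0>0$ is assumed inside the proof there, and $\beta$ is undefined at $\alpha_0=1$. Our statement differs from the printed one in five further points. Each is already used in the proofs of~\cite{sg}, and Appendix~\ref{app:ex} shows that \eqref{rec} is false if any one of them is dropped.
\begin{enumerate}
\item The target is structured. The proof in~\cite{sg} uses this in its first display.
\item The norms defining $\varepsilon_x$ and $\varepsilon_y$ are not squared. They are printed with squares but used without them.
\item Condition~\eqref{dom} holds. It is weaker than the stationarity used in~\cite{sg}.
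\item The first iteration is covered when $z^0=0$. This is the start implicit in~\cite[Theorem~2.3]{sg}.
\item Condition~\eqref{rsc} allows $3s$ attributes rather than $2s$. The proof in~\cite{sg} applies it at $b$, which can have $3s$.
\end{enumerate}
\end{remark}

\begin{theorem}\label{conv}
In the setting of Theorem~\ref{main}(b), let $z^*$ solve Problem~\eqref{prob}, let $z^0=0$ and let $\alpha<1$ be fixed. Write $E=\|x^*\|+\|y^*\|$ and $\varepsilon=\varepsilon_x+\varepsilon_y$, and suppose that $0<\varepsilon<E$. After $t=\lceil\log(E/\varepsilon)/\log(1/\alpha)\rceil$ iterations,
\[
\|x^t-x^*\|+\|y^t-y^*\|\le\Big(1+\frac{\beta}{1-\alpha}\Big)\varepsilon .
\]
These iterations take time $O\big((T_1+T_2+p\log p)\lceil\log(E/\varepsilon)\rceil\big)$. Here $T_1$ bounds the cost of one maximization step and one gradient, and $T_2$ bounds the cost of the two projections.
\end{theorem}
\begin{proof}
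Iterating~\eqref{rec} bounds the error by $\alpha^tE+\beta\varepsilon/(1-\alpha)$, and $\alpha^tE\le\varepsilon$. Apart from the work counted in $T_1$ and $T_2$, an iteration sorts two vectors of length $p$.
\end{proof}

If $\varepsilon\ge E$, then $z^0$ already meets the bound, and if $\varepsilon=0$, the error is at most $\alpha^tE$ for all $t$. When $T_1+T_2=O(|\mathbb E|\log^3n)$, Theorem~\ref{conv} gives the nearly-linear running time stated in~\cite{sg}. Part (a) can be iterated in the same way whenever $K\lambda<1$.

\begin{remark}[Connections to existing proofs]
The two bounds on function values that open Step~3 of our proof are those of Polyak~\cite{polyak}, restricted to sets of coordinates as in~\cite{ssz,jtk}. Passing from values to distances by expanding at the target is also standard; see~\cite[Theorem~3]{jtk}. For $c_T=1$, the orthogonal splitting in Step~2 appears in the analysis of \texttt{CoSaMP} in~\cite[Section~6.4]{fr}. What we add is the weighted comparison~\eqref{cmp}, the points to which it is applied, and the bound~\eqref{carry}. That bound is what allows a head projection on $\M(k)$ to control an error vector whose support is only in $\M(2k)$.
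\end{remark}

\section{Example Applications}\label{sec:app}

As $\kappa\to1$, the rate $K\lambda$ tends to $\sqrt{1-c_H^2}<1$, whatever $c_T$ is. By contrast, $\alpha<1$ requires $c_H^2>1-1/(2(1+c_T)^2)$, which is why~\cite{sg} appeals to the boosting procedure of~\cite{his}. Two cases show the difference.

\textbf{Exact projections.} For $c_H=c_T=1$ we have $K^2\lambda^2=2(\kappa-1)(4\kappa-3)$. Thus part (a) gives contraction for all $\kappa<5/4$, whereas $\alpha<1$ forces $\kappa<1.001$.

\textbf{Connected clusters.} The nearly-linear time projections of~\cite{graph} have $c_H=\sqrt{1/14}$ and $c_T=\sqrt7$. They return sets of $O(k)$ nodes, so $\M(2k)$ is enlarged as in Section~\ref{sec:proj}. Here $\alpha>4$ even for $\kappa=1$. For $\kappa\le1.005$, however, $K^2\le1.0665$ and $\lambda^2\le0.934$, so $K\lambda<1$. This range is narrow, but within it no boosting is needed.

\section{Conclusions}\label{sec:concl}

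The guarantee for \SG{} follows from two comparisons of score values and one orthogonal splitting. The argument recovers the constants stated in~\cite{sg} and improves the rate. Like the original theorem, it gives contraction only for well-conditioned scores. We have not addressed whether larger supports remove this restriction, as they do for plain sparsity~\cite{jtk}.

\appendix

\section{Proof of Theorem~\ref{main}}\label{app:proof}

\begin{proof}
Fix an iteration $i\ge0$ and let $\Phi=\supp(z^*)$. The sets $\Omega$, $\Gamma\cup\Phi$ and $\supp(z^i)\cup\Phi$ are admissible. Every point at which we use~\eqref{rsc} is supported in one of them. The attribute block is selected and pruned exactly, so adding the squared guarantees for the two blocks gives
\begin{equation}\label{ht}
\|g_\Gamma\|\ge c_H\|g_\Phi\|,\qquad \|b-z^{i+1}\|\le c_T\|b_{\Phi^c}\| .
\end{equation}
Factoring $a^2-c^2$ shows that, for $a,c\ge0$,
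\begin{equation}\label{quad}
a^2\le c^2+2\eta(a+c)\quad\Longrightarrow\quad a\le c+2\eta .
\end{equation}

\medskip\noindent\textbf{The comparison.}
Let $\bar u=(1-\theta)u+\theta w$ with $0\le\theta\le1$, and suppose that $u$, $w$, $v$ and $v-\bar u$ are admissible. Define $R\ge0$ by $R^2=\kappa\big((1-\theta)\|u-z^*\|^2+\theta\|w-z^*\|^2\big)$. Then
\begin{equation}\label{cmp}
f(v)\ge(1-\theta)f(u)+\theta f(w)\quad\Longrightarrow\quad\|v-z^*\|^2\le R^2+2\eta\|v-\bar u\| .
\end{equation}
To see this, use~\eqref{rsc} at $z=z^*$ to bound $f(v)$ from above and $f(u)$, $f(w)$ from below. The terms $f(z^*)$ cancel, leaving
\[
\tfrac{\gamma^-}{2}\|v-z^*\|^2\le\tfrac{\gamma^-}{2}R^2+\langle\nabla f(z^*),v-\bar u\rangle .
\]
The inner product is at most $\gamma^-\eta\|v-\bar u\|$ because $v-\bar u$ is admissible.

\medskip\noindent\textbf{Step 1: maximization.}
Let $m=\|z^*_{\Omega^c}\|$ be the size of the part of the target that $\Omega$ misses, and let $d=\|b-z^*_\Omega\|$ be the error inside $\Omega$. By~\eqref{dom}, we can apply~\eqref{cmp} with $v=b$ and $u=w=z^*_\Omega$. It gives $d^2+m^2\le\kappa m^2+2\eta d$, so by~\eqref{quad},
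\begin{equation}\label{d}
d\le\sqrt{\kappa-1}\;m+2\eta .
\end{equation}

\medskip\noindent\textbf{Step 2: pruning.}
Since $z^*_\Omega$ vanishes outside $\Phi$, we have $\|b_{\Phi^c}\|\le d$. By~\eqref{ht}, it follows that $\|z^{i+1}-z^*_\Omega\|\le(1+c_T)d$. As $z^{i+1}$ is supported in $\Omega$,
\[
m^2\le\|r^{i+1}\|^2\le m^2+(1+c_T)^2d^2 .
\]
The upper bound, \eqref{d} and the triangle inequality in $\R^2$ give
\begin{equation}\label{tail}
\|r^{i+1}\|\le Km+2(1+c_T)\eta .
\end{equation}
The lower bound, \eqref{d} and $\|r^{i+1}_{\Phi^c}\|\le\|b_{\Phi^c}\|\le d$ give, for $j=i+1$,
\begin{equation}\label{carry}
\|r^{j}_{\Phi^c}\|\le\sqrt{\kappa-1}\;\|r^{j}\|+2\eta .
\end{equation}
So \eqref{carry} holds for every $j\ge1$. If $z^0=0$, it also holds for $j=0$, because its left side is then zero.

\medskip\noindent\textbf{Step 3: selection.}
We compare a gradient step on $\Gamma$ with an exact correction on $\Phi$:
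\[
v=z^i+g_\Gamma/\gamma^+,\qquad w=z^i-r^i_\Phi .
\]
By~\eqref{rsc} at $z=z^i$,
\[
f(v)-f(z^i)\ge\frac{\|g_\Gamma\|^2}{2\gamma^+},\qquad
f(w)-f(z^i)\le-\langle g_\Phi,r^i_\Phi\rangle-\frac{\gamma^-}{2}\|r^i_\Phi\|^2\le\frac{\|g_\Phi\|^2}{2\gamma^-} .
\]
By~\eqref{ht}, therefore, $f(v)-f(z^i)\ge\theta\,(f(w)-f(z^i))$ with $\theta=c_H^2/\kappa$. This is the hypothesis of~\eqref{cmp} for $u=z^i$. The vector $v-\bar u=g_\Gamma/\gamma^++\theta r^i_\Phi$ is supported in $\Gamma\cup\Phi$, and $w-z^*=r^i_{\Phi^c}$. So \eqref{cmp} applies with
\[
R^2=(\kappa-c_H^2)\|r^i\|^2+c_H^2\|r^i_{\Phi^c}\|^2 .
\]
Convexity of the squared norm gives $\|\bar u-z^*\|\le R$, and hence $\|v-\bar u\|\le\|v-z^*\|+R$. Now \eqref{cmp} and~\eqref{quad} give $\|v-z^*\|\le R+2\eta$. By~\eqref{carry} with $j=i$ and the triangle inequality in $\R^2$, we have $R\le\lambda\|r^i\|+2\eta$. Since $v$ is supported in $\Omega$, we conclude that
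\begin{equation}\label{head}
m\le\|v-z^*\|\le\lambda\|r^i\|+4\eta .
\end{equation}

\medskip
Substituting~\eqref{head} into~\eqref{tail} proves (a). For (b), note that $\|r\|\le\|r_x\|+\|r_y\|\le\sqrt2\|r\|$ and $\eta\le(\varepsilon_x+\varepsilon_y)/\gamma^-$. It remains only to compare the constants, which Lemma~\ref{const} does.
\end{proof}

\begin{lemma}\label{const}
In the setting of Theorem~\ref{main}(b), $\sqrt2K\lambda\le\alpha$ and $\sqrt2(4K+2+2c_T)/\gamma^-\le\beta$.
\end{lemma}
\begin{proof}
Put $\tau=\sqrt2\rho$. From $\alpha_0>0$ we get $\rho/(1-\rho)<c_H$, so $\rho<1/2$. From $1/\kappa\ge1-\rho^2$ we get
\[
\kappa-1\le\frac{\rho^2}{1-\rho^2}\le\min\{\tau^2,\,c_H\rho\},\qquad \kappa^{-2}\ge1-\tau^2 .
\]
Hence $(1+c_H^2)(\kappa-1)\le c_H(1+c_H)\rho=c_H(c_H-\alpha_0)\le c_H^2-\alpha_0^2$, that is, $\lambda^2\le1-\alpha_0^2$. Also
\[
K\le1+(1+c_T)\tau\le(1+c_T)(\tfrac12+\tau)\le\frac{1+c_T}{1-\tau}.
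\]
This proves the first claim and shows that $4K+2+2c_T\le4(1+c_T)(1+\tau)$. For the second claim, drop the first term of $\beta$, add the other two, and use $\beta_0\ge(1+\alpha_0)(1-\tau^2)/\gamma^-$:
\[
\beta\ge\frac{1+c_T}{1-\tau}\cdot\frac{\sqrt2\,\beta_0}{\alpha_0(1-\alpha_0^2)}
\ge\frac{\sqrt2(1+c_T)(1+\tau)}{\gamma^-\alpha_0(1-\alpha_0)}
\ge\frac{4\sqrt2(1+c_T)(1+\tau)}{\gamma^-}.\qedhere
\]
\end{proof}

\section{Counterexamples for Remark~\ref{rem:fix}}\label{app:ex}

This appendix is not used in the proof. In every example, $\M(k)$ consists of all sets of at most $k$ nodes, $\gamma^-=\gamma^+=1$, $\rho=0$, $c_T=1$ and $c_H=0.99$. Thus $\alpha<0.4$ and $\beta$ is a fixed number. Unless stated otherwise, $z^0=0$ and $\mathcal C$ is the whole space. In the first four examples, $n=2$, $y^*=0$ and $f(x,y)=-\frac12\|x-a\|^2-\frac12\|y\|^2$.

\begin{enumerate}
\item \textbf{Unstructured target.} Let $k=1$ and $x^*=a=(1,1)$. Then $\varepsilon_x=\varepsilon_y=0$, but $\|r^1\|\ge1>\alpha\sqrt2=\alpha\|r^0\|$.

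\item \textbf{Squared norms.} Let $k=1$, $a=(h,h)$ and $x^*=(h,0)$ with $h>0$. The head projection may return $\{2\}$, and then $x^1=(0,h)$. With squared norms, \eqref{rec} would read $\sqrt2h\le\alpha h+\beta h^2$, which fails for small $h$.

\item \textbf{Arbitrary convex domain.} Let $k=2$, $x^*=a=(c_H,\sqrt{1-c_H^2})$ and $\mathcal C_x=\R a$. The head projection may return $\{1\}$ each time. Then $x^i=0$ for all $i$, although $\varepsilon_x=\varepsilon_y=0$.

\item \textbf{First iteration from an arbitrary start.} Let $k=1$, $x^*=a=(1,0)$ and $x^0=(0,2)$. Then $g_x=(1,-2)$, so $\Omega_x=\{2\}$ and $x^1=0$. Here $\varepsilon_x=\varepsilon_y=0$, but $\|r^1\|=1>\alpha\sqrt5=\alpha\|r^0\|$. The example also locates a gap in~\cite[Lemma~A.1]{sg}, whose proof bounds the gradient on $\Phi$ from below in terms of all of $r^i$. In our proof, \eqref{carry} accounts for the part of $r^i$ outside $\Phi$.

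\item \textbf{RSC/RSS with only $2s$ attributes.} Let $n=k=s=1$, $p=3$, $0<h<1$ and
\[
f(x,y)=-\tfrac12x^2-\tfrac12\|y-(1,h,h)\|^2+\varphi(y),
\]
where $\varphi$ is smooth, vanishes outside $[3,5]^3$ and has $\varphi(4,4,4)=100$. Then \eqref{rsc} holds for all points with at most two nonzero attributes. Take $x^*=0$ and $y^*=(1,0,0)$. The first iteration gives $z^1=z^*$. The second has $\Omega_y=\{1,2,3\}$, so $b_y\in[3,5]^3$ and $\|r^2\|\ge2$. The right side of~\eqref{rec} is $\sqrt2\beta h$, which is less than $2$ for small $h$.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{grasp} S.~Bahmani, B.~Raj, and P.~T. Boufounos. Greedy sparsity-constrained optimization. \emph{Journal of Machine Learning Research}, 14:807--841, 2013.

\bibitem{gmp} F.~Chen and B.~Zhou. Technical report: A generalized matching pursuit approach for graph-structured sparsity. arXiv:1612.03364, 2016.

\bibitem{sg} F.~Chen, B.~Zhou, A.~Alim, and L.~Zhao. A generic framework for interesting subspace cluster detection in multi-attributed networks. arXiv:1709.05246, 2017.

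\bibitem{fr} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{his} C.~Hegde, P.~Indyk, and L.~Schmidt. Approximation algorithms for model-based compressive sensing. \emph{IEEE Transactions on Information Theory}, 61(9):5129--5147, 2015. Numbering as in arXiv:1406.1579v3.

\bibitem{graph} C.~Hegde, P.~Indyk, and L.~Schmidt. A nearly-linear time framework for graph-structured sparsity. In \emph{ICML}, 2015.

\bibitem{jtk} P.~Jain, A.~Tewari, and P.~Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In \emph{NIPS}, 2014. arXiv:1410.5137.

\bibitem{cosamp} D.~Needell and J.~A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. \emph{Applied and Computational Harmonic Analysis}, 26(3):301--321, 2009.

\bibitem{polyak} B.~T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878, 1963.

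\bibitem{ssz} S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM Journal on Optimization}, 20(6):2807--2832, 2010.

\bibitem{sto} B.~Zhou, F.~Chen, and Y.~Ying. Stochastic iterative hard thresholding for graph-structured sparsity optimization. In \emph{ICML}, 2019. arXiv:1905.03652.

\end{thebibliography}

\end{document}
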